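# Symmetric matrices with fixed eigenvalues and fixed off-diagonal entries: solvability under a mean spacing condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of choosing the diagonal of a real symmetric matrix, all of whose other entries are fixed, so that it has $n$ given distinct eigenvalues. The classical sufficient conditions require the fixed entries to be small compared with the minimum eigenvalue gap. We prove that the minimum gap can be replaced by a power mean, of any negative order, of the distances between eigenvalues, provided the rows of fixed entries are measured in a matching $\ell^p$ quasi-norm with $p<1$. For equally spaced eigenvalues in $[0,1]$ and any graph of bounded degree, the permitted size of the entries rises from order $1/n$ to a small constant independent of $n$. Under the same condition there are at least $e^{-n}n!$ well-conditioned real solutions. For bounded degree and sufficiently small entries, a randomized local alternating scheme approximates a solution to accuracy $\xi$ in $O(n^{1+\eta}+n\xi^{-\eta})$ expected operations, where $\eta>0$ is fixed and affects the smallness required. The proofs combine an exact path formula for eigenvectors, continuation over the orthogonal group, and the Lovász local lemma for permutations.

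**Keywords:** additive inverse eigenvalue problem, orthogonal group, spectral graph theory, eigenvector localization, Lovász local lemma, alternating minimization

**AMS Subject Classification:** 15A29, 65F18, 15A83, 05C50, 05D40

## 1 Introduction

Let $\lambda_1,\dots,\lambda_n$ be distinct real numbers, $n\ge2$, and let $M$ be a real symmetric $n\times n$ matrix with zero diagonal. We consider the problem

$$\text{find } d\in\mathbb R^n \text{ such that } A=M+\operatorname{Diag}(d) \text{ has eigenvalues } \lambda_1,\dots,\lambda_n. \tag{1}$$

This is the additive inverse eigenvalue problem of Downing and Householder [11]. The graph of $M$ joins $u$ and $v$ whenever $M_{uv}\ne0$.

Our motivation comes from the structured problem treated numerically by Sutton [21] and by Chehab, Oviedo and Raydan [3]. There the positions of the matrix are divided into prescribed zeros $I_0$, prescribed nonzero values $I_{fix}$, entries $I_{nz}$ that should stay away from zero, and free entries $I_{free}$. The experiments in [3] record the smallest entry attained on $I_{nz}$, produce many different solutions, and become expensive beyond $n=20$. Brás, Krulikovski and Raydan [2] have since imposed explicit thresholds on the entries in $I_{nz}$.

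Three questions arise. How large can the fixed values and thresholds be if a solution is to be guaranteed? How many solutions are there? Can one be computed without factorizing matrices of order $n$? We address these questions when the diagonal is free and the spectrum is simple.

Over $\mathbb C$, problem (1) always has between one and $n!$ solutions, by a theorem of Friedland [13]. Over $\mathbb R$ it may have none. Let $\delta=\min_{i\ne j}|\lambda_i-\lambda_j|$. Hadeler [15] proved solvability when $\delta>2\sqrt3\max_u(\sum_vM_{uv}^2)^{1/2}$, and de Oliveira [19] when $\delta>4\max_u\sum_v|M_{uv}|$. The refinements known to us also compare $M$ with gaps between consecutive eigenvalues; see [6] for a survey. If the spectrum lies in $[0,1]$, the two conditions above allow only entries of order $1/n$, however sparse $M$ may be. The theorem that every graph realizes every simple spectrum [18] is also proved by perturbation, and gives no bound on the edge weights that is uniform in $n$.

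The closest earlier results are the inverse spectral theorems of Craig [9] and Pöschel [20] for lattice Schrödinger operators; see also [7, 10]. They use a KAM iteration, and the eigenvalues must come already attached to the sites of $\mathbb Z^k$. In [20], eigenvalues at sites a distance $r$ apart must be separated by an amount that decays subexponentially in $r$. By the pigeonhole principle, a bounded spectrum has no such arrangement on a graph of exponential growth.

We impose no geometric condition on the graph, and we construct the arrangement. For $s>0$, define the *mean spacing*

$$g_s=\min_i\Big(\frac1{n-1}\sum_{j\ne i}|\lambda_i-\lambda_j|^{-s}\Big)^{-1/s}.$$

Our main result, Theorem 4.3, states that (1) has at least $e^{-\varepsilon n}n!$ real solutions whenever

$$\max_u\sum_v|M_{uv}|^p\le\frac{\varepsilon}{100}\,g_s^{\,p},\qquad p=\frac{2s}{2s+3},\quad 0<\varepsilon\le1. \tag{2}$$

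As $s\to\infty$ we have $g_s\to\delta$ and $p\to1$, so (2) becomes de Oliveira's condition up to a constant. The gain occurs at small $s$. For equally spaced eigenvalues $\lambda_i=(i-1)/(n-1)$ and $s<1$, the average defining $g_s$ is at most $\int_0^1|x-\lambda_i|^{-s}dx\le 2^s/(1-s)$. Hence

$$g_s\ge\tfrac12(1-s)^{1/s}\quad\text{for every } n. \tag{3}$$

Thus, on every graph of bounded degree, the fixed entries can exceed the eigenvalue gaps by a factor of order $n$.

Section 2 formulates the problem on the orthogonal group and derives an identity for the eigenvectors. Section 3 solves (1) when the eigenvalues are suitably ordered. Section 4 shows that many such orderings exist and proves the main theorem. Section 5 analyzes an alternating scheme and a local version of almost linear cost. Section 6 discusses examples and sharpness, and Section 7 contains final remarks.

## 2 Manifold approach and a path formula

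An *ordering* of the spectrum is a vector $\nu$ with $\nu_u=\lambda_{\pi(u)}$, where $\pi$ is a permutation of $[n]=\{1,\dots,n\}$. Put $D=\operatorname{Diag}(\nu)$. As in [3], we take the eigenvector matrix $X\in\mathcal O(n)$ as the unknown and write

$$\Phi(X)=X^\top DX .$$

Row $u$ of $X$ is a unit eigenvector of $\Phi(X)$ for $\nu_u$. Let $\Psi(X)$ be the off-diagonal part of $\Phi(X)$. Problem (1) amounts to solving $\Psi(X)=M$.

We write $\|\cdot\|_\infty$ for the maximum norm of a vector and the maximum absolute row sum of a matrix. The submatrix with rows in $T$ and columns in $S$ is $X[T,S]$, and $X[S]=X[S,S]$. Unless a graph is specified, paths and trees are subgraphs of the complete graph on $[n]$. Paths have no repeated vertices. We use the same letter for a path or tree and for its vertex set. For a symmetric array $K$ and a path or tree $\tau$, we put $K_\tau=\prod K_{uv}$, the product being over the edges of $\tau$.

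The Hadamard square $J=X\circ X$ is doubly stochastic. It is the Jacobian of the eigenvalues with respect to the diagonal. Indeed, if $M$ and $d$ vary smoothly, the derivative of the eigenvalue belonging to row $u$ is

$$(J\dot d)_u+(X\dot MX^\top)_{uu}. \tag{4}$$

Our first lemma combines the classical path expansion of a cofactor [14, Chapter 4] with the identities of Jacobi and Cauchy–Binet. In each of its terms, an eigenvalue difference occurs at most once in the denominator.

**Lemma 2.1** *Let $X\in\mathcal O(n)$ and $M=\Psi(X)$. For $u\ne v$,*

$$X_{uu}X_{uv}=\sum_{\gamma}M_\gamma\sum_{\substack{T\ni u\\ |T|=|\gamma|}}\frac{(\det X[T,\gamma])^2}{\prod_{w\in T\setminus\{u\}}(\nu_u-\nu_w)}, \tag{5}$$

*where $\gamma$ runs over the paths from $u$ to $v$, and $T$ over subsets of $[n]$.*

**Proof.** Let $B=zI-\Phi(X)$, with $z$ outside the spectrum. The number $(B^{-1})_{uv}\det B$ is the cofactor of the entry $(v,u)$. Expand it over the permutations that send $v$ to $u$, and group these by the cycle containing $u$ and $v$. A cycle formed from a path $\gamma$ with $\ell$ edges has sign $(-1)^\ell$, and $(-1)^\ell B_\gamma=M_\gamma$. Therefore

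$$(B^{-1})_{uv}=\sum_\gamma M_\gamma\frac{\det B[[n]\setminus\gamma]}{\det B}=\sum_\gamma M_\gamma\det\big(B^{-1}[\gamma]\big),$$

by Jacobi's identity for complementary minors. Since $B^{-1}=X^\top(zI-D)^{-1}X$, the Cauchy–Binet formula gives

$$\sum_w\frac{X_{wu}X_{wv}}{z-\nu_w}=\sum_\gamma M_\gamma\sum_{|T|=|\gamma|}\frac{(\det X[T,\gamma])^2}{\prod_{w\in T}(z-\nu_w)}.$$

Taking residues at $z=\nu_u$ yields (5). ■

**Lemma 2.2** *If $X\in\mathcal O(n)$ and $X_{uu}^2>1/2$ for all $u$, then $\Psi$ is a local diffeomorphism at $X$ from $\mathcal O(n)$ to the space of symmetric matrices with zero diagonal.*

**Proof.** Both spaces have dimension $n(n-1)/2$, so it suffices to show that the derivative is injective. A tangent vector has the form $WX$ with $W^\top=-W$, and the derivative of $\Phi$ along it is $X^\top(DW-WD)X$.

Suppose that this matrix equals $\operatorname{Diag}(y)$. Then $X\operatorname{Diag}(y)X^\top=DW-WD$ has zero diagonal, which means that $Jy=0$. As $J$ is strictly diagonally dominant, $y=0$. Thus $W$ commutes with $D$. Since the $\nu_u$ are distinct, $W$ is diagonal, and hence $W=0$. ■

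## 3 Continuation over the orthogonal group

Fix symmetric weights $K_{uv}\ge1$ for $u\ne v$. Let $\rho(u,v)$ be the minimum of $K_\gamma$ over the paths from $u$ to $v$, and put

$$h(x,y)=\max\{1,|x-y|^{-1}\}.$$

**Definition 3.1** *The ordering $\nu$ is $K$-admissible if, for every tree $\tau$ and every vertex $u\in\tau$,*

$$\prod_{w\in\tau\setminus\{u\}}h(\nu_u,\nu_w)\le K_\tau. \tag{6}$$

This condition permits very close eigenvalues, provided they are assigned to distant vertices. We define

$$\beta(X)=\max_v\sum_{u\ne v}\rho(u,v)X_{uv}^2,\qquad \mathcal U=\{X\in\mathcal O(n):\ \beta(X)<\tfrac14,\ X_{uu}>0\text{ for all }u\}.$$

Let $\mathcal M_K$ be the compact convex set of symmetric matrices with zero diagonal such that

$$\max_u\sum_{v\ne u}K_{uv}^{3/2}|M_{uv}|\le\frac1{20}.$$

Every $M\in\mathcal M_K$ satisfies $\|M\|_2\le\|M\|_\infty\le1/20$. The central step is that a bound on $\beta$ improves itself.

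**Proposition 3.2** *Let $\nu$ be $K$-admissible. If $X\in\mathcal O(n)$, $\beta(X)\le1/4$ and $\Psi(X)\in\mathcal M_K$, then*

$$\max_u\sum_{v\ne u}\rho(u,v)^{1/2}|X_{uv}|\le\frac14,\qquad \max_v\sum_{u\ne v}\rho(u,v)^{1/2}|X_{uv}|\le\frac14. \tag{7}$$

*In particular, $\beta(X)\le1/16$ and $X_{uu}^2\ge15/16$ for all $u$.*

**Proof.** Put $M=\Psi(X)$. Fix a path $\gamma$ from $u$ to $v$ with $\ell\ge1$ edges, and write

$$r_w=\sum_{y\in\gamma}X_{wy}^2\le1,\qquad \rho(w,\gamma)=\min_{y\in\gamma}\rho(w,y)\quad(w\notin\gamma).$$

Consider a set $T$ in the inner sum of (5). Hadamard's inequality, applied to the rows, gives

$$(\det X[T,\gamma])^2\le\prod_{w\in T\setminus\gamma}r_w .$$

Join each $w\in T\setminus\gamma$ to $\gamma$ by a path attaining $\rho(w,\gamma)$. Take a spanning tree of the union of $\gamma$ and these paths. This tree contains $T$. Since $h\ge1$ and all weights are at least 1, condition (6) implies

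$$\prod_{w\in T\setminus\{u\}}|\nu_u-\nu_w|^{-1}\le K_\gamma\prod_{w\in T\setminus\gamma}\rho(w,\gamma).$$

There are at most $2^\ell$ choices for $T\cap\gamma$. Summing over $T\setminus\gamma$, we find that the inner sum of (5) has modulus at most

$$2^\ell K_\gamma\prod_{w\notin\gamma}\big(1+\rho(w,\gamma)r_w\big)\le2^\ell K_\gamma\exp\Big(\sum_{y\in\gamma}\sum_{w\ne y}\rho(w,y)X_{wy}^2\Big)\le2^\ell e^{(\ell+1)/4}K_\gamma .$$

Column $u$ has unit norm, so $X_{uu}^2\ge1-\beta(X)\ge3/4$. Moreover, $\frac2{\sqrt3}2^\ell e^{(\ell+1)/4}\le4^\ell$ for $\ell\ge1$, and $\rho(u,v)\le K_\gamma$. Lemma 2.1 therefore gives

$$\rho(u,v)^{1/2}|X_{uv}|\le\sum_\gamma4^{|\gamma|-1}K_\gamma^{3/2}|M_\gamma|\le\sum_{\ell\ge1}(E^\ell)_{uv},$$

where $E_{xy}=4K_{xy}^{3/2}|M_{xy}|$ and $E_{xx}=0$. The row and column sums of $E$ are at most $1/5$. Those of $\sum_{\ell\ge1}E^\ell$ are thus at most $1/4$, which proves (7). The last assertions follow by squaring. ■

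**Theorem 3.3** *Let $\nu$ be $K$-admissible. For every $M\in\mathcal M_K$ there is exactly one $X\in\mathcal U$ with $\Psi(X)=M$. It depends smoothly on $M$ and satisfies (7).*

**Proof.** Let $\mathcal S=\mathcal U\cap\Psi^{-1}(\mathcal M_K)$. By Proposition 3.2,

$$\mathcal S=\{X\in\mathcal O(n):\ \beta(X)\le\tfrac14,\ X_{uu}\ge0\text{ for all }u,\ \Psi(X)\in\mathcal M_K\}.$$

Hence $\mathcal S$ is compact. Since $\mathcal U$ is open, Lemma 2.2 shows that $\Psi:\mathcal S\to\mathcal M_K$ is a local homeomorphism. The number of preimages is therefore finite and locally constant. As $\mathcal M_K$ is connected, this number is constant.

If $\Psi(X)=0$, then $X$ is a signed permutation matrix, and the only such matrix in $\mathcal U$ is $I$. So the number of preimages is one. Smoothness follows from Lemma 2.2, and (7) from Proposition 3.2. ■

We denote by $d(M)$ the diagonal of $\Phi(X)$ for this $X$. It solves (1).

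## 4 Admissible orderings and solvability

We choose the ordering at random and control the small denominators through their fractional moments. The latter device is borrowed from the work of Aizenman and Molchanov [1] on random operators. A typical ordering may violate (6) somewhere, so we also need the local lemma for permutations.

An *atomic event* for a uniform random permutation $\pi$ has the form $\{\pi|_S=\phi\}$, where $S\subset[n]$ and $\phi:S\to[n]$ is injective. We write $B\sim B'$ if the domains of the two events meet or their ranges meet. In particular, $B\sim B$.

**Theorem 4.1** (Erdős and Spencer [12]; Lu and Székely [17]; Harris and Srinivasan [16]) *Suppose that a finite family of atomic events has weights $\mu(B)\ge0$ satisfying*

$$\mu(B)\ge\Pr(B)\prod_{B'\sim B}(1+\mu(B')). \tag{8}$$

*Then the probability that none of them occurs is at least $\prod_B(1+\mu(B))^{-1}$. Moreover, the swapping algorithm of [16] finds a permutation avoiding all of them after at most $\sum_B\mu(B)$ resamplings in expectation. This algorithm starts from a uniform permutation. Each resampling selects any event that currently holds and performs one random transposition for each element of its domain.*

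**Proposition 4.2** *Let $s>0$, $g_s\ge1$ and $0<\varepsilon\le1$. Suppose that*

$$\alpha:=\max_u\sum_{v\ne u}K_{uv}^{-s}\le\frac{\varepsilon}{96}.$$

*Then the violations of (6) form a family of atomic events that satisfies (8) with $\sum_B\mu(B)\le\varepsilon n/3$. Consequently, at least $e^{-\varepsilon n}n!$ orderings are $K$-admissible.*

**Proof.** Let $\tau$ be a tree with $m\ge1$ edges, let $u,w\in\tau$, and let $j\in[n]$. We first show that

$$\Pr\big(\text{(6) fails for }(\tau,u)\ \big|\ \pi(w)=j\big)\le3^mK_\tau^{-s}. \tag{9}$$

Put $a_{ik}=h(\lambda_i,\lambda_k)^s$, so that $1\le a_{ik}\le1+|\lambda_i-\lambda_k|^{-s}$. For each $i$, the mean of $a_{ik}$ over $k\ne i$ is at most 2. If $n\ge3$ and one term is removed, the mean is at most $(2n-3)/(n-2)\le3$.

By Maclaurin's inequality, the expected product of $q$ numbers drawn without replacement from a nonnegative list is at most the $q$-th power of its mean. We apply this to

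$$Z=\prod_{x\in\tau\setminus\{u\}}a_{\pi(u)\pi(x)}.$$

If $w=u$, the conditional expectation of $Z$ is at most $2^m$. If $w\ne u$, condition also on $\pi(u)=i$. The expectation is then at most $a_{ij}3^{m-1}$, and averaging over $i\ne j$ gives at most $2\cdot3^{m-1}$. Markov's inequality proves (9).

For each $\tau$, each $u\in\tau$ and each injection $\phi:\tau\to[n]$ that violates (6), introduce the event $B=\{\pi|_\tau=\phi\}$. Give it the weight $\mu(B)=2^{m+1}\Pr(B)$. By (9), the events whose domain contains $v$ have total weight at most

$$\sigma_v=\sum_{m\ge1}(m+1)2^{m+1}3^m\sum_{\substack{\tau\ni v\\ m\text{ edges}}}K_\tau^{-s}.$$

There are $\frac1{m+1}\binom{2m}m$ rooted plane trees with $m$ edges. Every $\tau$ in the inner sum is the image of one of them, with the root sent to $v$. For each plane tree, summing over the images of the other vertices, leaves first, gives at most $\alpha^m$. Since $2\binom{2m}m\le4^m$, we obtain

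$$\sigma_v\le\sum_{m\ge1}(24\alpha)^m\le\frac\varepsilon3 .$$

Next consider the events whose range contains $j$. Sum over the vertex $w$ that is mapped to $j$, and use (9) together with $\Pr(\pi(w)=j)=1/n$. Their total weight is at most $\frac1n\sum_w\sigma_w\le\varepsilon/3$.

An event arising from a tree with $m$ edges has $m+1$ points in its domain and $m+1$ in its range. Hence

$$\prod_{B'\sim B}(1+\mu(B'))\le e^{2(m+1)/3}\le2^{m+1},$$

which is (8). Finally, $\sum_B\mu(B)\le\sum_v\sigma_v\le\varepsilon n/3$, and Theorem 4.1 gives the count. ■

We can now prove the main result.

**Theorem 4.3** *Let $\lambda_1,\dots,\lambda_n$ be distinct real numbers, and let $M$ be real symmetric with zero diagonal. Let $s>0$, $p=2s/(2s+3)$ and $0<\varepsilon\le1$. If*

$$\max_u\sum_v|M_{uv}|^p\le\frac\varepsilon{100}\,g_s^{\,p},$$

*then (1) has at least $e^{-\varepsilon n}n!$ distinct real solutions at which the Jacobian $J$ of the eigenvalues with respect to $d$ satisfies $\|J^{-1}\|_\infty\le8/7$.*

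**Proof.** The statement is invariant under a common scaling of $M$ and the spectrum, so assume $g_s=1$. For $M_{uv}\ne0$, put $K_{uv}=|M_{uv}|^{-p/s}\ge1$. The value of $p$ ensures that

$$K_{uv}^{-s}=K_{uv}^{3/2}|M_{uv}|=|M_{uv}|^p .$$

For the remaining pairs, take $K_{uv}$ so large that $\alpha\le\varepsilon/96$. Then $M\in\mathcal M_K$. By Proposition 4.2 there are at least $e^{-\varepsilon n}n!$ admissible orderings, and Theorem 3.3 gives a solution for each.

These solutions are distinct. Indeed, a unit eigenvector for $\lambda_i$ has exactly one coordinate whose square exceeds $1/2$, namely $\pi^{-1}(i)$. Thus the matrix determines $\pi$.

Finally, $J$ is stochastic with diagonal entries at least $15/16$. Hence $\|I-J\|_\infty\le1/8$ and $\|J^{-1}\|_\infty\le8/7$. ■

**Corollary 4.4** *Consider the structured problem of [3] with distinct eigenvalues and free diagonal. Suppose that each row has at most $\Delta\ge1$ positions in $I_{fix}\cup I_{nz}$. For any $s>0$, put*

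$$t=(100\Delta)^{-1-3/(2s)}g_s .$$

*If the fixed values have modulus at most $t$, then there are at least $e^{-n}n!$ solutions in which every entry in $I_{nz}$ equals $t$.*

**Proof.** Set the entries in $I_{nz}$ equal to $t$ and the free off-diagonal entries equal to zero. Since $1/p=1+3/(2s)$, condition (2) holds with $\varepsilon=1$. ■

**Remark 4.5** For a connected graph $G$ on $[n]$ and $\kappa\ge1$, we will use the weights equal to $\kappa$ on the edges of $G$ and to a very large number on the other pairs. If that number is large enough, then $\rho(u,v)=\kappa^{\operatorname{dist}(u,v)}$, and (6) holds automatically for trees not contained in $G$. The non-edges also contribute arbitrarily little to $\alpha$. We call the corresponding admissible orderings *$(G,\kappa)$-admissible*.

The estimates are uniform in $n$, so they pass to infinite graphs. This gives uniformly localized eigenbases, of the kind constructed on lattices in [7, 10, 20], on every connected graph of bounded degree.

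**Corollary 4.6** *Let $G$ be an infinite connected graph of degree at most $\Delta$. Let $M$ be real symmetric and supported on its edges, with $|M_{uv}|\le(100\Delta)^{-4}$. Then, for some bounded real $d$, the operator $M+\operatorname{Diag}(d)$ on $\ell^2(G)$ has an orthonormal eigenbasis $(x_u)_{u\in G}$ with $|x_u(v)|\le(100\Delta)^{-\operatorname{dist}(u,v)}$.*

**Proof.** Exhaust $G$ by finite balls. On each ball prescribe equally spaced eigenvalues in $[0,8]$, for which $g_{1/2}\ge1$ by (3). Proposition 4.2 and Theorem 3.3 apply with $\kappa=(100\Delta)^2$.

Pass to a subsequence along which all entries of $\nu$, $d$ and $X$ converge. By (7), every row and every column of $X$ converges in $\ell^2$. The limit $X$ is therefore orthogonal, obeys the stated bound, and satisfies $X^\top DX=M+\operatorname{Diag}(d)$. ■

## 5 Convergence analysis of an alternating scheme

Let $\nu$ be $K$-admissible and $M\in\mathcal M_K$. Given $d$, factorize

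$$M+\operatorname{Diag}(d)=X^\top\operatorname{Diag}(\theta)X,$$

with the entries of $\theta$ in the same relative order as those of $\nu$. Let $\Gamma_M(d)$ be the diagonal of $\Phi(X)$. With $J=X\circ X$ we have $d=J^\top\theta$, so

$$\Gamma_M(d)=d+J^\top(\nu-\theta).$$

This is the lift and projection step of Chen and Chu [4]. It is also the alternating step (9a)–(9b) of [3] when all off-diagonal entries are prescribed. We combine it with continuation in $M$; homotopy methods for (1) were proposed in [5].

**Lemma 5.1** *If $\|d-d(M)\|_\infty\le\delta/12$, then $\|\Gamma_M(d)-d(M)\|_\infty\le\frac12\|d-d(M)\|_\infty$.*

**Proof.** Let $A=M+\operatorname{Diag}(d(M))$, and consider any matrix on the segment from $A$ to $M+\operatorname{Diag}(d)$. By Weyl's inequality its eigenvalues satisfy $|\theta'_u-\nu_u|\le\delta/12$, so they are simple.

A unit eigenvector $x'$ for $\theta'_u$ satisfies $\|(A-\theta'_uI)x'\|_2\le\delta/12$. Its component orthogonal to the $\nu_u$-eigenvector of $A$ therefore has norm at most $1/11$. By (7), the part of $x'$ outside coordinate $u$ has squared norm at most $(1/4+1/11)^2<1/8$.

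Thus all Jacobians along the segment are doubly stochastic with diagonal entries at least $7/8$. Let $\bar J$ be their average. By (4), $\theta-\nu=\bar J(d-d(M))$, and hence

$$\Gamma_M(d)-d(M)=(I-J^\top\bar J)(d-d(M)).$$

The matrix $J^\top\bar J$ is stochastic with diagonal entries at least $49/64>3/4$. So $\|I-J^\top\bar J\|_\infty\le1/2$. ■

**Proposition 5.2** *Let $\nu$ be $K$-admissible, $M\in\mathcal M_K$ and $N=\lceil2/\delta\rceil$. Define*

$$d^0=\nu,\qquad M_k=\min\{k/N,1\}M,\qquad d^k=\Gamma_{M_k}(d^{k-1}). \tag{10}$$

*Then $\|d^{N+k}-d(M)\|_\infty\le2^{-k}$ for all $k\ge0$.*

**Proof.** The eigenvalues are constant along the solutions $d(zM)$, $0\le z\le1$. By (4) and $\|J^{-1}\|_\infty\le8/7$,

$$\|d(M_k)-d(M_{k-1})\|_\infty\le a:=\frac87\cdot\frac1{20N}.$$

We have $2a\le\delta/12$, $a\le1$ and $d^0=d(M_0)$. Induction with Lemma 5.1 gives $\|d^k-d(M_k)\|_\infty\le a$ for $k\le N$. Every later step at least halves the error. ■

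Factorizations of order $n$ can be avoided, because each component of the solution is almost determined by nearby data.

**Lemma 5.3** *Let $\nu$ be $(G,\kappa)$-admissible, and let $M\in\mathcal M_K$ be supported on the edges of $G$. Let $S$ be the ball of integer radius $R\ge1$ about $v$. Let $d^S$ be the solution given by Theorem 3.3 for $M[S]$, with $\nu$ and $K$ restricted to $S$. Then*

$$|d^S_v-d(M)_v|\le\kappa^{-R}.$$

**Proof.** Restriction preserves admissibility and can only increase $\rho$. Let $M^S$ agree with $M$ on $S\times S$ and vanish elsewhere. The direct sum of the local eigenvector matrix and an identity matrix belongs to $\mathcal U$. By uniqueness, $d(M^S)_v=d^S_v$.

Move along the segment from $M^S$ to $M$, which lies in $\mathcal M_K$. By (4),

$$J\dot d=-b,\qquad b_u=\big(X(M-M^S)X^\top\big)_{uu}.$$

Put $\omega_u=\kappa^{\max\{R-\operatorname{dist}(v,u),0\}}$, so that $\omega_u\le\rho(u,x)\omega_x$ for $x\ne u$. The matrix $M-M^S$ has spectral norm at most $1/20$. It is supported on $F\times F$, where $F=\{x:\operatorname{dist}(v,x)\ge R\}$, and $\omega=1$ on $F$. Using (7), we get

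$$\omega_u|b_u|\le\frac{\omega_u}{20}\sum_{x\in F}X_{ux}^2\le\frac1{20}.$$

Let $q=\max_u\omega_u|\dot d_u|$. At an index $u$ attaining this maximum,

$$\frac{15}{16}q\le\frac1{20}+q\sum_{x\ne u}\rho(u,x)X_{ux}^2\le\frac1{20}+\frac q{16}.$$

Hence $q\le1$ and $|\dot d_v|\le\kappa^{-R}$. Integration over the segment completes the proof. ■

In the next theorem we count exact arithmetic operations. A symmetric eigendecomposition of order $m$ is charged $O(m^3)$ operations, and drawing a random index is charged one.

**Theorem 5.4** *For $s>0$, $\Delta\ge1$ and $0<\eta\le1$, there are a constant $c=c(s,\Delta,\eta)>0$ and a randomized algorithm with the following property. Suppose that $g_s\ge1$, and that each row of $M$ has at most $\Delta$ nonzero entries, all of modulus at most $c$. Given $0<\xi<1$, the algorithm returns a vector within $\xi$, in the maximum norm, of an exact solution of (1). Its expected cost is*

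$$O(n^{1+\eta}+n\xi^{-\eta}),$$

*with an implied constant depending only on $s$, $\Delta$ and $\eta$.*

**Proof.** Let $G$ be the graph of $M$ with the path $1,2,\dots,n$ added, and replace $\Delta$ by $\Delta+2$. Define

$$\kappa_0=(100\Delta)^{1/(s\eta)},\qquad \kappa_1=8\kappa_0^6,\qquad \kappa=(\Delta^3\kappa_1^2)^{1/\eta},\qquad c=\frac1{20\Delta\kappa^{3/2}}.$$

Let $L=\lceil\eta\log n/\log(100\Delta)\rceil$. Since $g_s\ge1$, we have $h(\lambda_i,\lambda_j)\le n^{1/s}\le\kappa_0^L$ for all $i\ne j$.

*Step 1: small trees.* Run the swapping algorithm to enforce (6), with edge weight $\kappa_0$, on the subtrees of $G$ with at most $L$ edges. Since $\Delta\kappa_0^{-s}\le1/100$, Proposition 4.2 applies, and (8) persists for a subfamily of events. The expected number of resamplings is at most $n/3$.

A vertex lies in $O((4\Delta)^L)$ of these trees, and checking one tree costs $O(L^2)$. A resampling changes at most $2(L+1)$ values of $\pi$, and only the trees through those vertices need to be checked again. Including the initial check, the expected cost is

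$$O\big(nL^3(4\Delta)^L\big)=O\big(n(100\Delta)^L\big)=O(n^{1+\eta}).$$

*Step 2: large trees.* We claim that the resulting ordering is $(G,\kappa_1)$-admissible. Let $\tau\subset G$ have $m>L$ edges, and let $u\in\tau$. A walk of length $2m$ visits all of $\tau$. Cut it into at most $3m/L$ pieces of length at most $L$. The vertex set $P$ of each piece is spanned by a subtree with at most $L$ edges.

Choose $y\in P$ with $\nu_y$ nearest to $\nu_u$; thus $y=u$ if $u\in P$. For $w\in P\setminus\{y\}$ we have $|\nu_w-\nu_y|\le2|\nu_w-\nu_u|$. Therefore

$$\prod_{w\in P\setminus\{u\}}h(\nu_u,\nu_w)\le\kappa_0^L\,2^L\prod_{w\in P\setminus\{y\}}h(\nu_y,\nu_w)\le(2\kappa_0^2)^L .$$

Multiplying over the pieces gives the bound $\kappa_1^m$, as claimed.

*Step 3: local problems.* The ordering is also $(G,\kappa)$-admissible, and $M\in\mathcal M_K$ for the corresponding weights. Put $R=\lceil\log(2/\xi)/\log\kappa\rceil$. For each vertex $v$, run (10) on the ball $S$ of radius $R$ about $v$ to accuracy $\xi/2$, and output component $v$. By Lemma 5.3, the output vector is within $\xi$ of $d(M)$.

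Each ball has at most $\Delta^{R+1}$ vertices. By Step 2, its eigenvalues are separated by at least $\kappa_1^{-2R}$. Proposition 5.2 therefore requires $O(\kappa_1^{2R}+\log(2/\xi))=O(\kappa_1^{2R})$ iterations. The cost per vertex is

$$O(\Delta^{3R}\kappa_1^{2R})=O(\kappa^{\eta R})=O(\xi^{-\eta}).\qquad ■$$

## 6 Examples and sharpness

First take equally spaced eigenvalues in $[0,1]$. By (3), $g_{3/4}>1/13$. On any graph of degree at most $\Delta$, problem (1) is therefore solvable as soon as

$$|M_{uv}|\le\tfrac1{13}(100\Delta)^{-3}.$$

The dependence on $n$ is optimal, since an off-diagonal entry of a symmetric matrix with spectrum in $[0,1]$ has modulus at most $1/2$.

Next take $\lambda_i=2-2\cos(i\pi/(n+1))$, the spectrum of the first experiment in [3]. Its minimum gap has order $n^{-2}$. However, $|\lambda_i-\lambda_j|\ge4(i-j)^2/(n+1)^2$, so $g_s$ is bounded below uniformly in $n$ for each $s<1/2$. This spectrum is thus realized on every graph of order $n$ and degree at most $\Delta$, with all edge weights equal to a positive constant depending only on $\Delta$.

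For paths, a mean spacing condition is also necessary. Let

$$g_0=\lim_{s\to0}g_s=\min_i\prod_{j\ne i}|\lambda_i-\lambda_j|^{1/(n-1)}.$$

Suppose that $M$ is tridiagonal and (1) is solvable. Applying (5) with $u=1$, $v=n$ and $\nu_1=\lambda_i$ recovers the classical inequality $\prod_k|M_{k,k+1}|\le\prod_{j\ne i}|\lambda_i-\lambda_j|$. Hence $\min_k|M_{k,k+1}|\le g_0$.

One may ask whether $g_0$ can replace $g_s$ in Corollary 4.4. It cannot, and the exponential loss in $1/s$ is unavoidable. Let $c_s$ be the supremum of the numbers $c$ such that, for every $n$, problem (1) is solvable whenever the graph has degree at most 3 and all $|M_{uv}|\le c\,g_s$.

**Proposition 6.1** *For $0<s<1/2$,*

$$300^{-1-3/(2s)}\le c_s\le10\cdot2^{-1/(8s)}.$$

*In particular, $c_0=0$.*

**Proof.** The lower bound follows from Theorem 4.3. For the upper bound, let $n=2^k-1$, and let $M$ be $t$ times the adjacency matrix of the complete binary tree, where $0<t<c_s/8$. Prescribe $n-1$ equally spaced eigenvalues from 0 to 1, together with $1-n^{-1/(2s)}$.

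The extra eigenvalue is at distance $o(1/n)$ from 1. This close pair contributes $n^{1/2}/(n-1)=o(1)$ to the averages defining $g_s$. By (3), $\liminf_{k\to\infty}g_s\ge\frac12(1-s)^{1/s}\ge1/8$. So a solution $A$ exists for all large $k$.

The spectrum of $A$ lies in $[0,1]$, so $A$ is entrywise nonnegative and $t\le1$. Its unit Perron vector $x$ satisfies $Ax=x$, and hence $x_u\ge tx_v$ for adjacent $u,v$. The diameter is less than $2k$, which gives $\min_ux_u\ge t^{2k}/\sqrt n$.

Write a unit eigenvector for the second largest eigenvalue as $f\circ x$. Then $\sum f_u^2x_u^2=1$ and $\sum f_ux_u^2=0$, so $\max f-\min f\ge1$. Applying the Cauchy–Schwarz inequality along a path between the extreme values of $f$, we obtain

$$n^{-1/(2s)}=(f\circ x)^\top(I-A)(f\circ x)=t\sum_{\text{edges }uv}x_ux_v(f_u-f_v)^2\ge\frac{t^{4k+1}}{2kn}.$$

Take $k$-th roots and let $k\to\infty$. This gives $t^4\le2^{1-1/(2s)}$, whence $c_s\le8\cdot2^{1/4}\cdot2^{-1/(8s)}$. Finally, $g_0\ge g_s$ implies $c_0\le c_s$ for every $s>0$, so $c_0=0$. ■

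## 7 Concluding Remarks

For a simple spectrum, a free diagonal and a graph of bounded degree, off-diagonal entries up to a small multiple of the mean spacing can be prescribed arbitrarily. The problem then has $n!$ real solutions up to an exponential factor, which supports the observation in [3] that different methods tend to return different matrices. Small gaps are handled by assigning close eigenvalues to distant vertices. Once an admissible ordering is chosen, the alternating scheme with continuation converges, and for smaller entries it can be run on small neighborhoods independently.

The results are asymptotic in character. Our constants are far too small to improve on the classical bounds at the sizes tested in [2, 3], and we report no numerical experiments. For dense $M$, the classical conditions can be better than (2). We have shown that the dependence on $n$, and the exponential form of the dependence on $1/s$, are optimal. We have not determined the best power of $\Delta$. Repeated eigenvalues and prescribed diagonal entries are not covered. Some restriction is needed there, since the graph limits the possible multiplicities and a prescribed diagonal must satisfy the Schur–Horn inequalities; see [8].
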